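\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\eps}{\varepsilon}

\title{\bfseries The Value of Multi-Stage Obligatory Testing\\ on Any Number of Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider deterministic online scheduling on $m$ identical machines, minimizing the sum of completion times, when a job may need several obligatory tests. All jobs are present at time $0$. Each is a chain of at most $k$ non-preemptive operations, and completing one reveals either the length of the next or that the job is finished. Obligatory-test scheduling is the case $k=2$. Round Robin gives ratio $2$ for every $k$. We determine how the best possible improvement over $2$ decays with $k$, for algorithms that know $k$.

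For arbitrary test lengths, the optimal competitive ratio is $2-2^{-\Theta(k)}$. The algorithm holds back a geometrically growing set of jobs. Some such coordination between jobs is necessary: among index rules, which like 1-SORT give each job a priority depending only on its own revealed operations, the optimal ratio is $2-2^{-2^{\Theta(k)}}$. For unit-length tests, the optimal ratio is $2-\Theta(1/k^2)$, and an index rule achieves $2\cos\frac{\pi}{2k+1}$. All upper and lower bounds hold for every $m$, with constants independent of $m$.
\end{abstract}

\section{Introduction}

In scheduling with obligatory tests~\cite{DEL}, a job must be tested before it is processed, and the test discloses its processing time. The point of comparison is Round Robin, which uses no information about job sizes and is $2$-competitive for the sum of completion times. No algorithm without such information does better~\cite{MPT}. The distance between the optimal competitive ratio and $2$ therefore measures what test results are worth to a scheduler.

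With one test per job this distance is large, and it depends little on the details of the model. On one machine no deterministic algorithm beats $1.57$, even with unit tests~\cite{Rozhon}, while the simple rule 1-SORT achieves $\varphi\approx1.618$ for arbitrary tests~\cite{Buld}. Liang and Liang~\cite{LL} introduced tools for carrying both lower and upper bounds to parallel machines.

In diagnosis and repair, however, the outcome of a test is often that another test is needed. We allow each job to be a chain of at most $k$ operations whose lengths are disclosed one at a time, as in the model of gradually revealed jobs~\cite{LSSS}. Here it is not clear that the information is worth anything. The non-preemptive version of Round Robin always starts the operation that Round Robin would complete first. Its ratio is $2$ already on jobs consisting of a unit operation followed by a tiny one. The rule 1-SORT always starts a shortest available operation. Its ratio is $\Omega(\sqrt k)$ on $n$ jobs $(2)$ together with about $n/\sqrt k$ jobs $(1,\dots,1,3)$ of $k$ operations each.

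We show that ratio $2$ can be beaten for every $k$ and $m$, and we determine the rate at which the advantage disappears. An \emph{index rule} is an algorithm in which the priority of a job is an arbitrary function of its own revealed operation lengths, with ties broken by job number.

\begin{theorem}\label{thm:main}
For jobs with at most $k$ operations on $m\ge1$ identical machines, with $k$ known, the optimal deterministic competitive ratio is
\begin{enumerate}[label=(\roman*),nosep]
\item $2-2^{-\Theta(k)}$ for arbitrary tests;
\item $2-2^{-2^{\Theta(k)}}$ for arbitrary tests, if only index rules are allowed;
\item $2-\Theta(1/k^2)$ for unit tests, with or without the restriction to index rules.
\end{enumerate}
The asymptotics are for $k\to\infty$, and the implied constants are absolute.
\end{theorem}

Thus two distinctions that hardly matter for $k=2$, unit versus arbitrary tests and index rules versus general algorithms, each account for an exponential in general. Table~\ref{tab:results} gives the explicit bounds. The constants in the exponents do not match, and for $k=2$ and $m=1$ the bounds cited above are stronger than ours.

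\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|l|l}
\toprule
\textbf{Setting} & \textbf{$2-\rho$ is at least} & \textbf{$2-\rho$ is at most}\\
\midrule
Arbitrary tests & $65^{-(4k+5)}$ \ (Thm.~\ref{thm:freeze}) & $O(1.4^{-k})$ \ (Thm.~\ref{thm:lb-general})\\
Arbitrary tests, index rules & $(200k)^{-4^k}$ \ (Thm.~\ref{thm:ub-index}) & $2^{-\Omega(1.5^{k/2})}$ \ (Thm.~\ref{thm:lb-index})\\
Uniform tests & $(\frac{\pi^2}{4}-o(1))/k^2$ \ (Thm.~\ref{thm:ub-uniform}) & $(3+o(1))/k^2$ \ (Thm.~\ref{thm:lb-uniform})\\
\bottomrule
\end{tabular}
\caption{Bounds on the optimal deterministic ratio $\rho$, valid for every number of machines.}
\label{tab:results}
\end{table}

\subparagraph{Related Work.}
Adversarial scheduling with testing began with the optional tests of D\"urr, Erlebach, Megow and Mei{\ss}ner~\cite{DEMM}; see~\cite{GCH,BS} for total completion time on several machines. Dogeas, Erlebach and Liang~\cite{DEL} introduced obligatory tests. They proved single-machine upper bounds of $1.861$ for arbitrary tests and $1.585$ for unit tests, and a lower bound of $\sqrt2$. They also noted that Round Robin can be made non-preemptive. Rozho\v{n}~\cite{Rozhon} found the optimal asymptotic single-machine ratios for unit tests, $1.57\ldots$ for deterministic and $4/3$ for randomized algorithms. Buld~\cite{Buld} showed that the ratio of 1-SORT on one machine is exactly $\varphi$.

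Our starting point is the paper of Liang and Liang~\cite{LL}. Using completion thresholds and an adversary that reveals long jobs first, they proved a lower bound of $3/2$ for every $m$. They also lifted a single-machine guarantee $\rho$ for 1-SORT to $2(m+\rho-1)/(m+1)$ on $m$ machines. We use their threshold accounting in our lower bounds, and Lemma~\ref{lem:order} extends their batch-equivalence lemma to all index rules.

All of these results concern one test per job. Chains of $k$ gradually revealed operations were introduced by Lindermayr, Sch\"afer, Schl\"oter and Stougie~\cite{LSSS}, who gave an $O(k^2)$-competitive preemptive algorithm for total flow time on one machine. We know of no earlier ratio below $2$ for the sum of completion times with $k\ge3$. For stochastic multistage jobs on one machine, the optimal policy is an index rule, namely the Gittins policy~\cite{SHS}. Theorem~\ref{thm:main} shows that the adversarial problem behaves differently. Pairwise delays, and adversaries that end many jobs at once, are standard in non-clairvoyant scheduling~\cite{MPT}.

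\subparagraph{Paper Organization.}
Section~\ref{sec:pre} fixes the model and the accounting, and Section~\ref{sec:overview} explains the main ideas. Section~\ref{sec:lb} proves the lower bounds. Section~\ref{sec:alg} gives the algorithms, and Section~\ref{sec:con} lists open questions.

\section{Preliminaries}\label{sec:pre}

\subparagraph{Problem Definition.}
There are $m$ identical machines and $n$ jobs, all present at time $0$. Each job is a chain of at most $k$ operations of positive length, where $k\ge2$ is known. Initially only the length of each first operation is known. When an operation completes, the algorithm learns either that the job is finished or the length of its next operation, which then becomes available. Operations cannot be interrupted, but a job may wait or change machines between operations. A job is \emph{waiting} if it is unfinished and not running. The objective is $\sum_jC_j$, where $C_j$ is the completion time of job $j$.

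Operations of length zero are executed instantly and omitted from the chain. For example, a job with processing time $0$ finishes with its last test. In the \emph{uniform} setting, the first operation and all non-final operations of every job have length $1$. For $k=2$ these are the two settings of~\cite{DEL,LL}.

Let $\sigma_j$ be the total size of job $j$, and let $a_j(t)$ be the work it has received by time $t$. We identify an operation with the interval $(a,b]$ of its job's work that it covers, and call $b$ its \emph{end point}. Put
\[
N(y):=|\{j:\sigma_j>y\}|,\qquad
B:=\sum_j\sigma_j=\int_0^\infty N(y)\,dy,\qquad
Q:=\sum_{i,j}\min\{\sigma_i,\sigma_j\}=\int_0^\infty N(y)^2\,dy.
\]
Sums over $i,j$ range over ordered pairs, including $i=j$.

\subparagraph{Competitive Ratio.}
An algorithm is $\rho$-competitive if its cost $\ALG$ is at most $\rho\cdot\OPT$ on every instance. Offline, preemption does not help~\cite{McN} and shortest-first is optimal~\cite{CMM}. Hence $\OPT$ counts the $i$th largest size $\lceil i/m\rceil$ times. Let $\eta(N):=r(m-r)$, where $r=N\bmod m$. Since $2m\sum_{i\le N}\lceil i/m\rceil=N^2+mN+\eta(N)$, we have
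\begin{equation}\label{eq:opt}
2m\,\OPT=Q+mB+\int_0^\infty\eta(N(y))\,dy\le Q+2mB.
\end{equation}

\subparagraph{Completion Thresholds and Savings.}
As in~\cite{LL}, let $T_X$ be the time of the $X$th job completion. Then $\ALG=\sum_XT_X$, and $mT_X$ is at least the work done by time $T_X$. Therefore
\begin{equation}\label{eq:threshold}
m\,\ALG\ge\sum_{i,j}a_j(C_i).
\end{equation}
Define the \emph{saving} of a pair by $z(i,j):=2\min\{\sigma_i,\sigma_j\}-a_j(C_i)-a_i(C_j)$, and let $Z:=\sum_{i,j}z(i,j)$. Preemptive Round Robin has all savings equal to zero. Inequality~\eqref{eq:threshold} says that $2m\,\ALG\ge2Q-Z$. If $m$ is fixed, $n\to\infty$, and all sizes lie between two positive constants, then \eqref{eq:opt} gives
\begin{equation}\label{eq:saving}
\ALG/\OPT\ge2-Z/Q-o(1).
\end{equation}

\subparagraph{Index Rules.}
An index rule is given by a real-valued function $\kappa$ on finite sequences, which may depend on $k$ and $m$. The $s$th operation of a job with lengths $\ell_1,\ell_2,\dots$ has index $\kappa(\ell_1,\dots,\ell_s)$. At time $0$ and whenever operations complete, the idle machines receive the available operations of smallest index. Ties go to the smaller job number. For 1-SORT, $\kappa=\ell_s$.

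The \emph{rank} of an operation is the largest index among it and its predecessors. Let $\prec$ order all operations by rank, then by job number, then by position in the job.

\begin{lemma}\label{lem:order}
Under an index rule on any number of machines, after each assignment of idle machines, the available operation of a waiting job comes later in $\prec$ than every operation started so far.
\end{lemma}
\begin{proof}
Compare operations lexicographically by their key (index, job number), and let $\mu$ be the largest key started so far. It suffices to show that the available operations of waiting jobs have keys above $\mu$. This holds at time $0$. At a later event, every available operation with key at most $\mu$ has just been revealed, and its predecessor has just freed a machine. So all of these are started. The operations left waiting have keys above $\mu$ and above all keys just started.
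\end{proof}

Let $w_j(i)$ be the total length of the operations of $j$ that come no later in $\prec$ than the last operation of $i$. Define
\[
\delta(i,j):=2\min\{\sigma_i,\sigma_j\}-w_j(i)-w_i(j)\quad(i\ne j),\qquad
\delta(i,i):=\sigma_i,\qquad S:=\sum_{i,j}\delta(i,j).
\]
Then
\begin{equation}\label{eq:S}
2\sum_{i\ne j}w_j(i)+B=2Q-S.
\end{equation}
By Lemma~\ref{lem:order}, $a_j(C_i)\ge w_j(i)$ unless $j$ is one of the at most $m$ jobs running when the last operation of $i$ starts. Hence, under the assumptions of~\eqref{eq:saving}, an index rule satisfies
\begin{equation}\label{eq:saving-index}
\ALG/\OPT\ge2-S/Q-o(1).
\end{equation}

\section{Overview of the Techniques}\label{sec:overview}

\subparagraph{Lower Bounds.}
Suppose the adversary ends two jobs with their current operations. Their saving is then at most the longer of these operations minus the difference of the two sizes. So the algorithm profits only if many jobs have similar sizes and long final operations. Our general adversary lets operations shrink geometrically towards the point $1$ and grow geometrically beyond it. It ends all jobs when exactly half have reached the operation containing $1$. Gains within each half cancel against losses between the halves, up to an exponentially small error.

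An index rule is more vulnerable, because it must treat a job in the same way whatever the other jobs do. Instances with two job types force it to lower a job's priority on seeing even a very short operation. This argument can be applied to its own conclusion, and every two further operations raise the bound on the saving to the power $3/2$.

\subparagraph{Upper Bounds.}
Our main algorithm starts operations in order of their end points, but temporarily \emph{freezes} some jobs. Freezing a job before its operation $(a,b]$ is a bet. Every job that finishes during the freeze avoids waiting for this operation. On the other hand, the frozen job may have size $b$, and it then waits needlessly while the others advance beyond $b$.

We cover this risk by raising the stake. The algorithm works in rounds, and each round freezes many more jobs than are already frozen. At every point $y$, the gain from the newly frozen jobs then exceeds the loss from the older ones. The stake cannot grow for long, because nearly every job that is not frozen executes an operation in each round. After $k+1$ rounds most jobs have finished, which allows most frozen jobs to be released. An initial stake of $2^{-O(k)}n$ jobs is therefore affordable.

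For an index rule, we add to each end point a small concave function of the operation's length. For unit tests, we round end points down. One lifting lemma makes all three analyses independent of $m$.

\section{Lower Bounds}\label{sec:lb}

Throughout this section $m$ is arbitrary and fixed. The adversary handles simultaneous completions one at a time.

\subsection{An Exponential Bound for All Algorithms}

\begin{theorem}\label{thm:lb-general}
For $k\ge4$, every deterministic algorithm has competitive ratio at least $2-8\cdot0.36^{\lfloor(k-1)/3\rfloor}$.
\end{theorem}
\begin{proof}
Let $t=\lfloor(k-1)/3\rfloor$ and let $n$ be even. Initially every job follows the $3t+1$ end points
\[
1-\tfrac35,\ \ 1-(\tfrac35)^2,\ \dots,\ 1-(\tfrac35)^{2t},\qquad
1+6\cdot3^{-t},\ \ 1+6\cdot3^{-(t-1)},\ \dots,\ 7,
\]
and finishes if it reaches $7$. A job becomes \emph{right} when its operation containing $1$ is revealed, and is \emph{left} until then. The adversary \emph{stops} as soon as $n/2$ jobs are right. From then on, every unfinished job ends with its currently revealed operation.

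Put $d_j=|\sigma_j-1|$, and let $\chi_j=1$ for right jobs and $\chi_j=-1$ for left jobs. If $j$ is unfinished at the stop, its last operation has length
\[
\ell_j\le\tfrac23d_j+\gamma,\qquad\text{where }\gamma:=(\tfrac35)^{2t}+2\cdot3^{-t}\le3\cdot0.36^t.
\]
Indeed, equality holds for the operation containing $1$, and $\ell_j=\frac23d_j$ for all others. Set $p_j=d_j/3$ for these jobs, and $p_j=5$ for jobs finished before the stop. We claim that
\begin{equation}\label{eq:sign}
z(i,j)\le\chi_i\chi_j(p_i+p_j)+\gamma\qquad\text{for all }i,j.
\end{equation}

Suppose both jobs are unfinished at the stop, and $C_i\le C_j$. Then $a_i(C_j)=\sigma_i$ and $a_j(C_i)\ge\sigma_j-\ell_j$, so $z(i,j)\le\ell_j-|\sigma_i-\sigma_j|$. Let $d\ge d'$ be the values $d_i,d_j$. For jobs on the same side,
\[
z(i,j)-\gamma\le\tfrac23d-(d-d')\le\tfrac13(d+d').
\]
For jobs on opposite sides,
\[
z(i,j)-\gamma\le\tfrac23d-(d+d')\le-\tfrac13(d+d').
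\]
Next suppose that only $i$ finished before the stop. Then $i$ is right and $z(i,j)\le2\sigma_j-7$. If $j$ is left, this equals $-5-2d_j\le-p_i-p_j$. If $j$ is right, it equals $2d_j-5\le5+d_j/3$, since $d_j\le6$. Finally, if both finished before the stop, then $z(i,j)\le7\le p_i+p_j$. This proves~\eqref{eq:sign}.

Since $\sum_j\chi_j=0$, summing~\eqref{eq:sign} gives $Z\le\gamma n^2$. All sizes lie in $[2/5,7]$, so $Q\ge\frac25n^2$, and \eqref{eq:saving} completes the proof.
\end{proof}

The proof also applies to algorithms that may interrupt operations.

\subsection{A Doubly Exponential Bound for Index Rules}

\begin{theorem}\label{thm:lb-index}
For $k\ge56$, every index rule has competitive ratio at least $2-2^{-(3/2)^t}$, where $t=\lfloor(k-56)/2\rfloor$.
\end{theorem}

We may assume that the rule is $2$-competitive. All sequences below have at most $k$ entries. Call a sequence $h$ a \emph{record} if $\kappa(h)>\kappa(h')$ for every nonempty proper prefix $h'$. Write $\ell(h)$ for the last entry of $h$.

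\begin{lemma}\label{lem:records}
Let $h$ be a record.
\begin{enumerate}[label=(\alph*),nosep]
\item If $J$ extends $h$ by entries of total length $g>3\ell(h)$, then some prefix of $J$ longer than $h$ is a record.
\item If $(h,g)$ is not a record and $J$ is a record extending $(h,g)$, then $g^2\le\ell(h)\ell(J)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $\alpha r$ copies of the job $J$, numbered first, and $\beta r$ copies of the job $h$. Let $\delta_{JJ}$, $\delta_{hh}$ and $\delta_{hJ}$ be the values of $\delta$ on pairs of distinct jobs of these types. Then
\[
S=r^2(\alpha^2\delta_{JJ}+2\alpha\beta\delta_{hJ}+\beta^2\delta_{hh})+O(r).
\]
By~\eqref{eq:saving-index}, the quadratic form is nonnegative for all integers $\alpha,\beta\ge0$. Hence $\delta_{hJ}\ge-\sqrt{\delta_{hh}\delta_{JJ}}$.

Let $x$ be the size of $h$ and let $\ell=\ell(h)$. Of two copies of $h$, the first finishes in the order $\prec$ when the second has received $x-\ell$. Thus $\delta_{hh}=\ell$.

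If (a) fails, the last operation of $h$ and all later operations of $J$ have rank $\kappa(h)$. So they are ordered by job number. This gives $\delta_{JJ}=\ell+g$ and $\delta_{hJ}=2x-(x+g)-(x-\ell)=\ell-g$. Therefore $(g-\ell)^2\le\ell(\ell+g)$, which contradicts $g>3\ell$.

In (b), $\delta_{JJ}=\ell(J)$. A copy of $h$ finishes before a copy of $J$, but only after the latter has received at least $x+g$. Thus $\delta_{hJ}\le-g$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb-index}]
Let $P(r,v)$ be the following statement: every record $h$ with at most $k-r$ entries extends, by at most $r$ entries, to a record $J$ with $\ell(J)\le v\,\ell(h)$. Appending $55$ entries of length $\ell(h)/18$ and applying Lemma~\ref{lem:records}(a) proves $P(55,1/18)$.

We show that $P(r,v)$ implies $P(r+2,3v^{3/2})$. Let $h$ be a record with at most $k-r-2$ entries, and put $\ell=\ell(h)$ and $g=3\sqrt v\,\ell$. Suppose $(h,g)$ is not a record. Then $(h,g,4\ell)$ is a record by part~(a), and it extends to a record $J$ with $\ell(J)\le4v\ell$. Part~(b) gives $9v\ell^2\le4v\ell^2$, a contradiction. So $(h,g)$ is a record, and it extends to a record with last entry at most $vg=3v^{3/2}\ell$.

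Each step raises $9v$ to the power $3/2$, and initially $9v=1/2$. Hence $P(55+2t,v)$ holds with $v\le2^{-(3/2)^t}$. Apply it to the record $(1)$ and take $n$ copies of the resulting job $J$. Its size is at least $1$, so $S/Q\le\ell(J)+o(1)\le v+o(1)$. Now use~\eqref{eq:saving-index}.
\end{proof}

\subsection{A Quadratic Bound for Uniform Tests}

Here we apply the long-jobs-first revelation order of~\cite{DEL,LL} at every stage.

\begin{theorem}\label{thm:lb-uniform}
In the uniform setting, every deterministic algorithm has competitive ratio at least $2-(3+o(1))/k^2$, where the $o(1)$ term depends only on $k$.
\end{theorem}
\begin{proof}
Let $H_d$ be the $d$th harmonic number and let $q$ be a multiple of $k!$. Put $n_s=qH_{k-s+1}$, $N_s=n_s+\dots+n_k$ and $N_{k+1}=0$. There are $N_1$ jobs, and all operations have length $1$. The first $N_{s+1}$ jobs to complete their $s$th operation receive another one. The other $n_s$ finish there and have \emph{type} $s$.

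Let $c_s(i)$ be the number of $s$th operations completed up to and including the completion of job $i$. By~\eqref{eq:threshold}, $m\,\ALG\ge\sum_{i,s}c_s(i)=\sum_tE_t$, where
\[
E_t:=\sum_{j:\sigma_j=t}c_t(j)+\sum_{i:\sigma_i>t}c_t(i)+\sum_{j:\sigma_j=t}\ \sum_{s>t}c_s(j).
\]
Fix $t$ and let $d=k-t+1$. We claim that $E_t\ge N_t^2-n_t^2/2$ whenever $d$ is at least an absolute constant $d_0$. The first sum in $E_t$ equals $\sum_{r=1}^{n_t}(N_{t+1}+r)\ge n_tN_t-n_t^2/2$. So it remains to prove
\begin{equation}\label{eq:column}
\sum_{i:\sigma_i>t}\bigl(N_t-c_t(i)\bigr)\le\sum_{j:\sigma_j=t}\ \sum_{s>t}c_s(j).
\end{equation}

For $s>t$ put $\beta_s=(N_t-N_{s+1})/n_t\ge1$. Let $i$ have type $s$, and suppose $u$ jobs of type $t$ finish after it. If $u<n_t$, then $N_t-c_t(i)=u$. If $u=n_t$, we use $c_t(i)\ge c_s(i)\ge N_{s+1}$. In both cases $N_t-c_t(i)\le u\beta_s$. Charge $\beta_s$ to each of these $u$ jobs. Then~\eqref{eq:column} follows if every job $j$ of type $t$ satisfies
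\begin{equation}\label{eq:charge}
\sum_{s>t}f_s\beta_s\le\sum_{s>t}c_s(j),
\end{equation}
where $f_s$ is the number of type-$s$ jobs that finish before $j$.

From $H_{d-e}\le H_d-e/d$ we get $\beta_s\le s-t+1-(s-t)^2/(2dH_d)$. Call a type $s>t$ \emph{far} if $s-t\ge2\sqrt{dH_d}$, and \emph{near} otherwise. Far types have $\beta_s\le s-t-1$. Let $f$ be the sum of $f_s$ over the near types. Then
\[
\sum_{s>t}f_s\beta_s\le2f+\sum_{s>t}f_s(s-t-1)\le2f+\sum_{s>t+1}c_s(j).
\]
If $f>0$, a job of some near type $s$ has finished. So $c_{t+1}(j)\ge N_{s+1}$, which is at least the number of far jobs. Of the $N_{t+1}=qd(H_d-1)$ jobs with type above $t$, at most $2qH_d\sqrt{dH_d}$ are near. For $d\ge d_0$ this is at most a third of them, and so $c_{t+1}(j)\ge2f$. This proves~\eqref{eq:charge} and the claim.

The stages with $d<d_0$ contribute $O(q^2)$ to $Q=\sum_tN_t^2$, with an absolute constant. Hence $2m\,\ALG\ge2Q-\sum_tn_t^2-O(q^2)$. As $k\to\infty$, we have $\sum_tn_t^2\sim q^2k\ln^2k$ and $Q\sim\frac13q^2k^3\ln^2k$. The theorem follows from~\eqref{eq:opt} by letting $q\to\infty$ for each $k$.
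\end{proof}

\section{Algorithms}\label{sec:alg}

\subsection{A Lifting Lemma}

Call a schedule \emph{busy} if no machine is idle while a job waits. For each unordered pair of distinct jobs, take the length of time during which both are unfinished and at least one is running. Let $\Delta$ be the sum of these lengths.

\begin{lemma}\label{lem:lift}
Let $\rho\ge3/2$. If a busy schedule satisfies $2\Delta+B\le\rho Q+(\rho-\frac32)mB$, then $\ALG\le\rho\,\OPT$.
\end{lemma}
\begin{proof}
Let $U(t)$ be the number of unfinished jobs and let $\nu(t)=\min\{U(t),m\}$. Then $\ALG=\int U$, $B=\int\nu$, and $\Delta=\int\bigl(m(U-\nu)+\binom\nu2\bigr)$. Rearranging gives
\[
2m\,\ALG=2\Delta+B+mB+\int\nu(m-\nu)\,dt.
\]
The integrand vanishes before the first time $t_0$ with $U(t_0)<m$. No job waits after $t_0$, so $\nu(t_0+y)\le N(y)$. If $N(y)\le m/2$, the integrand at $t_0+y$ is therefore at most $\eta(N(y))$. Otherwise it is at most $m^2/4\le mN(y)/2$. Thus
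\[
2m\,\ALG\le2\Delta+B+\tfrac32mB+\int\eta(N(y))\,dy,
\]
and the claim follows from~\eqref{eq:opt}.
\end{proof}

\begin{corollary}\label{cor:lift}
Let $0\le\gamma\le1/2$. If an index rule has $S\ge\gamma Q$ on an instance, then $\ALG\le(2-\gamma)\OPT$ on that instance for every $m$.
\end{corollary}
\begin{proof}
Suppose $i$ and $j$ are unfinished, at least one is running, and the current operation of $j$ precedes that of $i$ in $\prec$. By Lemma~\ref{lem:order}, $j$ is running, and this work is counted in $w_j(i)$. So $\Delta\le\sum_{i\ne j}w_j(i)$. Now apply~\eqref{eq:S} and Lemma~\ref{lem:lift}.
\end{proof}

As a by-product, an index rule that is $\rho$-competitive on one machine, with $3/2\le\rho\le2$, is $\rho$-competitive for every $m$. Indeed, replace each job by $r$ consecutively numbered copies. On one machine, the new instance has $2\,\ALG\ge r^2(2Q-S)$ and $2\,\OPT=r^2Q+rB$, so $S\ge(2-\rho)Q$. By~\cite{Buld}, the parallel 1-SORT of~\cite{LL} is therefore $\varphi$-competitive for $k=2$ and every $m$.

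\subsection{An Algorithm for Arbitrary Tests}

Let $K=65^{k+1}$ and $\eps=K^{-4}$. We write $U$ for the current number of unfinished jobs, and $\lambda$ for the largest end point of any operation started so far (initially $0$). The algorithm keeps a scale $M$, a list $F$ of frozen jobs, a set $A$ of candidates for freezing, and a quota $q$. It is \emph{active} while $M>16km$. Simultaneous completions are handled one at a time, and a job counts as running until its completion is handled.

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm FREEZE}

\smallskip
\textbf{Initialization.} Set $M\gets n$ and $F\gets\emptyset$. Start a round, and dispatch each machine in turn.

\smallskip
\textbf{Start a round.} Let $A$ be the set of waiting jobs not in $F$. Set $q\gets\max\{64|F|,\lfloor\eps M\rfloor\}$.

\smallskip
\textbf{Dispatch a machine.} Among the waiting jobs not in $F$, if any, start one whose available operation has the smallest end point. Remove it from $A$ if it is there. If the algorithm is active and now $|A|=q$, append $A$ to $F$ and start a new round.

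\smallskip
\textbf{When an operation of job $j$ completes:}
\begin{enumerate}[nosep]
\item If $j$ has a next operation with end point at most $\lambda$, start it on the same machine and skip Steps 2 and 3.
\item If the algorithm is active and $U\le M/2$, perform a \emph{halving}. Set $M\gets M/2$, keep only entries $4,8,12,\dots$ of $F$, and set $q\gets\max\{\lfloor q/4\rfloor,\lfloor\eps M\rfloor\}$. If the algorithm is no longer active, empty $F$.
\item Dispatch the machine.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}\label{thm:freeze}
For all $k\ge2$ and $m\ge1$, FREEZE is $(2-\eps/32)$-competitive, and hence $(2-65^{-(4k+5)})$-competitive.
\end{theorem}

We always have $U\le M$. While the algorithm is active, the following hold before and after each dispatch:
\begin{equation}\label{eq:inv}
U>M/2,\qquad q\ge64|F|,\qquad q\ge\lfloor\eps M\rfloor.
\end{equation}
The second survives a halving because $\lfloor q/4\rfloor\ge16|F|\ge64\lfloor|F|/4\rfloor$. By the third, the quota never increases within a round. We first show that the quota stays small.

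\begin{lemma}[Bounded stake]\label{lem:stake}
While the algorithm is active, $q\le M/K^2$, and $|A|>q$ before each dispatch. The schedule is busy.
\end{lemma}
\begin{proof}
As long as $q\le M/K^2$, the number of waiting jobs outside $F$ is at least $U-|F|-m>M/4>q$. So every dispatch finds a job, and every round starts with $|A|>q$. Since $A$ loses one job at a time and $q$ does not increase, $|A|>q$ until the round ends. Once the algorithm is inactive, no job is frozen. It therefore remains to prove the bound on $q$.

Let $\psi=\max\{q/M,\eps\}$. At the end of a round, the new quota is at most $\max\{65q,\eps M\}$, so $\psi$ grows by a factor of at most $65$. After a halving, $\psi$ is at most the larger of $\eps$ and half its old value.

Divide the rounds into consecutive blocks of $k+1$. We show by induction that $\psi\le K\eps$ at the start of each block. Initially $\psi=\eps$. Suppose a block starts with scale $M_0$ and $\psi\le K\eps$. Then throughout the block, and at the start of the next one,
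\begin{equation}\label{eq:psi}
\psi\le K\max\{\eps,\ K\eps M/M_0\}\le K^2\eps=K^{-2}.
\end{equation}

Suppose all $k+1$ rounds of the block are completed. At most $(k+2)M_0/K^2$ jobs belong to $F$ at some point of the block, including its end. At most $(k+1)m$ jobs are running at the start of one of its rounds. Any other job still unfinished at the end would have entered $A$, and been dispatched, in each of the $k+1$ rounds. This is impossible with $k$ operations. Hence, at the end of the block,
\[
M/2<U\le(k+2)M_0/K^2+(k+1)m.
\]
As $(k+1)m<M/8$, we obtain $M\le3(k+2)M_0/K^2\le M_0/K$. The first inequality of~\eqref{eq:psi} now gives $\psi\le K\eps$, completing the induction. Thus~\eqref{eq:psi} holds in every block.
\end{proof}

Next we count delays separately at each point $y>0$, ignoring finitely many values of $y$, among them all end points. Let $c(y)$ be the number of ordered pairs $(j,i)$ with $i\ne j$ and $\sigma_j>y$ that have the following property. At the moment when $j$ has received exactly $y$ units of work, $i$ is either waiting, or running with at least $y$ units received.

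Whenever a pair contributes to $\Delta$, one of its jobs, say $j$, is running, and the other is waiting or is running with at least as much work received. Substituting $y=a_j(t)$ gives
\begin{equation}\label{eq:layers}
\Delta\le\int_0^\infty c(y)\,dy.
\end{equation}

\begin{lemma}\label{lem:layer}
With $N=N(y)$, we have $c(y)\le(1-\eps/64)N^2-N+mN/16$.
\end{lemma}
\begin{proof}
Assume $N\ge1$. Consider the first start of an operation with end point above $y$. Until then $\lambda<y$, so this start is a dispatch. Let $M,U,F,q,A$ denote the values just before it. At this moment every job larger than $y$ is unfinished, so $N\le U\le M$. Moreover, every waiting job outside $F$ has an available operation that contains $y$.

A job $i\notin F$ with $\sigma_i<y$ is therefore finished or running. From now on $\lambda>y$, so by Step~1 it never waits again. Thus pairs $(j,i)$ with $\sigma_i<y$ contribute at most $|F|N$ to $c(y)$. Let $G$ count the pairs $(j,i)$, both larger than $y$, in which $i$ finishes before $j$ starts its operation containing $y$. These pairs do not contribute, so
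\begin{equation}\label{eq:count}
c(y)\le N(N-1)+|F|N-G.
\end{equation}

\textbf{Case 1: $M\le32km$.} By~\eqref{eq:inv} and Lemma~\ref{lem:stake}, $|F|\le M/(64K^2)$. This also holds if the algorithm is inactive, as $F$ is then empty. Hence $|F|+\eps N/64\le km/K^2\le m/16$, and the claim follows from~\eqref{eq:count}.

\textbf{Case 2: $M>32km$.} Here $N\ge U-|F|-m\ge3M/8$, and at least two more halvings take place. Consider the moment just before the second. At most $M/4$ jobs are then unfinished, so at least $M/8\ge N/8$ jobs larger than $y$ have finished.

We claim that at least $\lfloor q/4\rfloor$ members of $A$ have not been dispatched by this moment. If the current round ends before the first halving, then $q$ of them become consecutive entries of the frozen list. At least $\lfloor q/4\rfloor$ of these survive the first halving. Otherwise the quota is at least $\lfloor q/4\rfloor$ after the first halving. At least that many candidates remain undispatched until the round ends. If it ends before the second halving, they stay frozen until that halving. This proves the claim.

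By~\eqref{eq:inv}, $\lfloor q/4\rfloor$ is at least $16|F|$ and at least $\eps N/4-1$. Averaging these two bounds,
\[
G\ge\frac N8\Bigl\lfloor\frac q4\Bigr\rfloor\ge|F|N+\frac{\eps N^2}{64}-\frac N{16}.
\]
Substituting into~\eqref{eq:count} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:freeze}]
Let $\rho=2-\eps/32$. By~\eqref{eq:layers} and Lemma~\ref{lem:layer}, $2\Delta+B\le\rho Q+mB/8$. The schedule is busy and $\rho-\frac32\ge\frac18$, so Lemma~\ref{lem:lift} applies.
\end{proof}

\subsection{An Index Rule for Arbitrary Tests}

In this subsection let $\Lambda=200k$ and $\eps=\Lambda^{-4^k}$. An operation with length $\ell$ and end point $x$ receives the index
\[
\kappa=x+(\eps^2x^2\ell)^{1/3}.
\]

\begin{theorem}\label{thm:ub-index}
For all $k\ge2$ and $m\ge1$, this index rule is $(2-\eps)$-competitive.
\end{theorem}

\begin{lemma}\label{lem:slack}
Every operation with end point $x$ has rank at least $(1+\Lambda\eps)x$.
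\end{lemma}
\begin{proof}
Let the $s$th operation of a job have end point $x_s$ and rank $x_s+e_s$, and put $u_s=e_s/(\eps x_s)$. Clearly $e_s\le x_s$, and $u_1=\eps^{-1/3}\ge\Lambda^{4^{k-1}}$. If the next operation has length $\ell$, then
\[
e_{s+1}=\max\{e_s-\ell,\ (\eps^2x_{s+1}^2\ell)^{1/3}\}.
\]
If $\ell\ge e_s/2$, then $\ell/x_{s+1}\ge e_s/(3x_s)$, so $u_{s+1}\ge(u_s/3)^{1/3}$. Otherwise $e_{s+1}\ge e_s/2$ and $x_{s+1}\le\frac32x_s$, so $u_{s+1}\ge u_s/3$. Both bounds are at least $u_s^{1/4}$ when $u_s\ge81$. By induction, $u_s\ge\Lambda^{4^{k-s}}\ge\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub-index}]
By Corollary~\ref{cor:lift}, it suffices to show $S\ge\eps Q$. For the analysis, relabel the jobs in the $\prec$-order of their last operations. Let $R_i=\sigma_i+e_i$ be the rank of the last operation of $i$, so that $R_1\le\dots\le R_n$. Let $\ell_i$ be the length of the first operation of $i$ with index $R_i$. The definition of $\kappa$ and the bound $e_i\ge\Lambda\eps\sigma_i$ give
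\begin{equation}\label{eq:cube}
e_i^3\le\eps^2\sigma_i^2\ell_i,\qquad\text{and hence}\qquad R_i\ge\ell_i\ge\Lambda^2e_i\ge16e_i.
\end{equation}

For $i<j$, all operations of $j$ with rank $R_j$ follow the last operation of $i$. So $w_j(i)\le\sigma_j-\ell_j$. Also $(1+\Lambda\eps)w_j(i)\le R_i$ by Lemma~\ref{lem:slack}. Define $g_{ij}=R_i-w_j(i)$ for $i<j$, and $g_{ii}=R_i$. Then, for $i\le j$,
\begin{equation}\label{eq:gaps}
g_{ij}\ge\Lambda\eps R_i/2\qquad\text{and}\qquad g_{ij}\ge\ell_j-(R_j-R_i).
\end{equation}

Let $i<j$. If $\sigma_i\le\sigma_j$, then $\delta(i,j)=g_{ij}-e_i$. Otherwise put $b=\sigma_j-w_j(i)\ge3e_j$. Since $\sigma_i\le R_i\le\sigma_j+e_j$, we have $\delta(i,j)\ge b-e_j\ge(b+e_j)/2\ge g_{ij}/2$. In both cases $2\delta(i,j)\ge g_{ij}-2e_i$. Also $\delta(i,i)=g_{ii}-e_i$. Therefore
\[
S\ge G-2E,\qquad\text{where }G:=\sum_{i\le j}g_{ij}\ \text{ and }\ E:=\sum_{i\le j}e_i.
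\]

We split the pairs in $E$ into three groups. Let $L_i=n-i+1$, and let $n_i$ be the number of jobs $h\le i$ with $R_h\ge R_i-\ell_i/2$. By~\eqref{eq:gaps}, $G\ge\sum_in_i\ell_i/2$. Call $i$ \emph{crowded} if $n_i\ell_i\ge16e_iL_i$. The pairs with $i$ crowded contribute at most $G/8$ to $E$. The pairs with $g_{ij}\ge8e_i$, which include the diagonal, also contribute at most $G/8$.

For the remaining pairs, fix $j$ and one of the at most $k$ possible values $a$ of $w_j(i)$. Let $I$ be the set of uncrowded $i<j$ with $w_j(i)=a$ and $g_{ij}<8e_i$. Every $i\in I$ satisfies $a\le R_i<a+\ell_i/2$, and hence $R_i<2a$. If $i$ is the $r$th smallest element of $I$, it follows that $n_i\ge r$. Using~\eqref{eq:cube},
\[
r\le n_i<\frac{16e_iL_i}{\ell_i}\le\frac{16\eps^2R_i^2L_i}{e_i^2}.
\]
Let $Y_j=\sum_h\min\{R_h,R_j\}$. Then $R_iL_i\le Y_j$ and $a|I|\le Y_j$. So $e_i\le4\eps\sqrt{2aY_j/r}$, and
\[
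\sum_{i\in I}e_i\le8\eps\sqrt{2aY_j|I|}\le12\eps Y_j.
\]
With $Y=\sum_jY_j\ge Q$, we conclude that $E\le G/4+12k\eps Y$. The first bound in~\eqref{eq:gaps} gives $G\ge\Lambda\eps Y/4=50k\eps Y$. Hence $S\ge G/2-24k\eps Y\ge k\eps Y\ge\eps Q$.
\end{proof}

\subsection{An Index Rule for Uniform Tests}

Give an operation with end point $x$ the index $\lfloor x\rfloor$ if $x<k$, and the index $x$ otherwise.

\begin{theorem}\label{thm:ub-uniform}
In the uniform setting, this rule is $2\cos\frac{\pi}{2k+1}$-competitive for all $k\ge2$ and $m\ge1$.
\end{theorem}
\begin{proof}
Let $\gamma=2-2\cos\frac\pi{2k+1}<\frac12$. The discrete Wirtinger inequality of Fan, Taussky and Todd~\cite{FTT} states that, for real numbers $M_1,\dots,M_{k+1}$ with $M_{k+1}=0$,
\begin{equation}\label{eq:ftt}
\sum_{s=1}^k(M_s-M_{s+1})^2\ge\gamma\sum_{s=1}^kM_s^2.
\end{equation}

Write $\sigma_i=s_i+f_i$ with $s_i=\lfloor\sigma_i\rfloor\ge1$. Let $V_i$ be a random rounding of $\min\{\sigma_i,k\}$ to an adjacent integer, preserving the mean. Let $(V_i')$ be an independent copy of $(V_i)$. We claim that, for all $i,j$,
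\begin{equation}\label{eq:round}
\delta(i,j)-\gamma\min\{\sigma_i,\sigma_j\}\ge\Pr[V_i=V_j']-\gamma\,\mathbb E\min\{V_i,V_j'\}.
\end{equation}
Assume $\sigma_i\le\sigma_j$. Note that non-final operations end at integers that are at most $k-1$.

\textbf{Case 1: $\sigma_i\ge k$.} The job that comes first has size $\sigma_i$, and the other has then received at most $k-1$. So $\delta(i,j)\ge\sigma_i-k+1$, also for $i=j$. The right side of~\eqref{eq:round} is $1-\gamma k$, so the claim holds.

\textbf{Case 2: $s_i<k$ and $s_i<s_j$.} Here $w_j(i)\le s_i$, so $\delta(i,j)\ge f_i\ge\Pr[V_i=V_j']$. Also $V_i\le V_j'$, so the expected minimum is $\sigma_i$.

\textbf{Case 3: $s_i=s_j<k$.} When the first job finishes in the order $\prec$, the other has received at most $s_i-1$. So $\delta(i,j)\ge1+2f_i-f_j$, also for $i=j$. The probability in~\eqref{eq:round} is $1-f_i-f_j+2f_if_j\le1+f_i-f_j$, and the expected minimum is at least $\sigma_i-f_i$. The claim follows since $\gamma\le1$.

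Now put $M_s=\sum_i\Pr[V_i\ge s]$. Summing~\eqref{eq:round} and using~\eqref{eq:ftt} gives
\[
S-\gamma Q\ge\sum_{s=1}^k(M_s-M_{s+1})^2-\gamma\sum_{s=1}^kM_s^2\ge0.
\]
Corollary~\ref{cor:lift} completes the proof.
\end{proof}

Theorems~\ref{thm:freeze}, \ref{thm:ub-index} and~\ref{thm:ub-uniform}, together with the lower bounds of Section~\ref{sec:lb}, prove Theorem~\ref{thm:main}.

\section{Conclusion}\label{sec:con}

With any known bound on the number of obligatory tests per job, a deterministic scheduler can beat Round Robin on any number of identical machines. The advantage decays quadratically in the number of stages for unit tests and exponentially for arbitrary tests. With arbitrary tests, index rules retain only a doubly exponentially small advantage.

Three questions remain. The first is the base of the exponential in Theorem~\ref{thm:main}(i), which our bounds place between $1.4$ and $65^4$. The second is the leading constant for unit tests, which lies between $\pi^2/4$ and $3$. The third is whether an exponential guarantee is possible without knowing $k$, since FREEZE uses $k$ to choose its initial stake.

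\end{document}
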